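\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled,linesnumbered,noend]{algorithm2e}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\gapmin}{\Delta_{min}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Regret for Corrupted Combinatorial Bandits\\ with Few Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic combinatorial semi-bandits with $K$ arms, super-arms of size at most $d$, and an unknown amount $C$ of adversarial corruption. \citet{xu2021} obtained regret $O(C+d^2K\log^2T/\gapmin)$ with $O(K\log T)$ calls to an offline optimization oracle. For general families of super-arms, the optimal regret $O(C+dK\log T/\gapmin)$ was known only for algorithms that solve a convex program in every round and assume a unique optimal super-arm. We give a combinatorial algorithm that attains the optimal regret with $O(K\log T)$ oracle calls in total. Its coefficient of $\log T$ adapts to the instance, and equals $O(\sum_{\Delta_i>0}1/\Delta_i)$ for matroids. Multiple optimal super-arms are allowed; they cost a factor of at most $O(\log d)$, in a term that stays bounded as $T$ grows. We also show that $\Omega(K\log T/\log\log T)$ oracle calls are necessary when $\log T\le K\le\sqrt T$, even if the regret may exceed the optimum by polylogarithmic factors.
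\end{abstract}

\section{Introduction}\label{sec:intro}

In the stochastic multi-armed bandit problem (MAB), a player repeatedly pulls one of $K$ arms with unknown reward distributions and competes with the best arm \citep{lai1985}. In the combinatorial version (CMAB), the player pulls a set of at most $d$ arms, called a super-arm, from a family $\mc M$ such as the paths, matchings or spanning trees of a graph. The family is usually exponentially large and is accessed through an oracle for the offline problem. An algorithm is therefore judged both by its regret and by its number of oracle calls.

\citet{lykouris2018} proposed a model in which an adversary alters the stochastic rewards by an unknown total amount $C$. For this model (MAB-AC), the BARBAR algorithm of \citet{gupta2019} has regret $O(KC+\sum_{\Delta_i>0}\log(KT)\log T/\Delta_i)$. Tsallis-INF \citep{zimmert2021} reaches the optimal $O(C+\sum_{\Delta_i>0}\log T/\Delta_i)$.

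Two kinds of algorithms are known for the combinatorial problem with corruptions (CMAB-AC). Follow-the-regularized-leader attains regret $O(C+dK\log T/\gapmin)$ \citep{zimmert2019,ito2021,tsuchiya2023}. It solves a convex program over the convex hull of $\mc M$ in each of the $T$ rounds, and its analysis assumes a unique optimal super-arm. The CBARBAR algorithm of \citet{xu2021} extends BARBAR and calls the offline oracle only $O(K\log T)$ times. Its regret bound, $O(C+d^2K\log^2T/\gapmin)$, is worse by a factor $d\log T$. Later algorithms of this type still have a $\log^2T$ term \citep{hu2025}.

\subsection{Our Contributions}\label{sec:results}

We show that the optimal regret is compatible with the oracle complexity of CBARBAR, and that this oracle complexity is nearly the best possible.

Let $\Delta(Z)$ be the gap of a super-arm $Z$, let $\gapmin$ be the smallest positive gap, and let $\Delta_i=\min_{Z\ni i}\Delta(Z)$. Let $V=\{i:\Delta_i>0\}$, and let $K_0$ be the number of arms that belong to some but not all optimal super-arms. Define
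\begin{equation}\label{eq:H}
H=\min\Big\{\sum_{i\in V}\frac1{a_i}\ :\ a_i>0,\ \sum_{i\in Z\cap V}a_i\le\Delta(Z)\text{ for all }Z\in\mc M\Big\}.
\end{equation}
The choice $a_i=\Delta_i/d$ shows that $H\le\sum_{i\in V}d/\Delta_i\le dK/\gapmin$.

\begin{theorem}\label{thm:upper}
For CMAB-AC, the algorithm S-CBAR needs no knowledge of $C$, $T$ or the gaps. For every $T\ge2$ its expected pseudo-regret is
\begin{equation}\label{eq:main}
O\left(\E[C]+H\log T+\frac{d\,(K+K_0\log d)}{\gapmin}\,\log\Big(K\min\Big\{T,\frac{2d}{\gapmin}\Big\}\Big)\right),
\end{equation}
and it is also $O\big(\E[C]+\sqrt{dKT\log(KT)}\big)$. On every run, S-CBAR makes $O(K\log T)$ oracle calls.
\end{theorem}

If the optimal super-arm is unique, then $K_0=0$. For $T\ge K$, the bound \eqref{eq:main} then gives
\[
O\Big(\E[C]+\frac{dK}{\gapmin}\log T\Big).
\]
This removes the whole factor $d\log T$ from the main theorem of \citet{xu2021}, at the same oracle complexity.\footnote{\citet{xu2021} define $\gapmin$ through the arm gaps $\Delta_i$, and their proof uses it as a lower bound on the gap of every suboptimal super-arm. We adopt the latter meaning. The two agree whenever every suboptimal super-arm meets $V$.} Both terms are necessary in the worst case \citep{lykouris2018,kveton2015}. To our knowledge, no earlier algorithm attains this bound for general families with $o(T)$ oracle calls or convex programs.

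The coefficient $H$ can be much smaller than $dK/\gapmin$. When the optimum is unique, Lagrangian duality gives $H=4C_{sto}$, where $C_{sto}$ is the instance-dependent coefficient of \citet{zimmert2019}. We obtain this coefficient without convex programs and without uniqueness. For the bases of a matroid, $H=\sum_{i\in V}1/\Delta_i$ (Section~\ref{sec:pre}). For MAB and for fixed-size subsets, the leading term thus improves the $\sum_{i\in V}\log^2T/\Delta_i$ of \citet{hu2025} by a factor $\log T$.

Our second result is a lower bound on the oracle complexity.

\begin{theorem}\label{thm:lower}
Let $K\ge4$ be even, $A\ge1$, $Q=\lceil300A\rceil^2$ and $T\ge KQ^5$. There is a family $\mc M$ with $d=2$ for which the following holds. Suppose that an algorithm plays only super-arms returned by the oracle. Suppose also that, for all Bernoulli instances with a unique optimal super-arm and all adversaries, its expected pseudo-regret after $t$ rounds is at most
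\[
A\big(\E[C]+K/\gapmin+\sqrt{Kt}\big)\qquad\text{for every }t\le T.
\]
Then, for some such instance and adversary, its expected number of oracle calls is at least
\[
\frac{K-2}{4}\,\min\left\{\frac K2,\ \left\lfloor\frac{\log(T/(KQ))}{4\log Q}\right\rfloor\right\}.
\]
\end{theorem}

The regret hypothesis follows from a bound $A(\E[C]+K/\gapmin)$ at time $T$ alone. For $A=\mathrm{polylog}(T)$ and $\log T\le K\le\sqrt T$, the lower bound is $\Omega(K\log T/\log\log T)$. In this range the oracle complexity of S-CBAR is optimal up to a factor $O(\log\log T)$.

Our results are theoretical. The absolute constants in S-CBAR are very large, and we have not tried to optimize them. Unlike follow-the-regularized-leader, S-CBAR comes with no guarantee for fully adversarial rewards and does not adapt to variances.

\subsection{Related Work}\label{sec:rel}

Without corruptions, \citet{kveton2015} proved matching upper and lower bounds of order $dK\log T/\gapmin$ for CMAB. \citet{kim2025} obtained near-optimal gap-free regret with $O(K\log\log T)$ oracle calls, again without corruptions. \citet{ito2019} studied oracle complexity for linear bandits.

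Several recent works lower the cost of robust algorithms for special families. \citet{hu2025} treat fixed-size subsets. Follow-the-perturbed-leader has best-of-both-worlds guarantees for fixed-size subsets \citep{chen2026a} and for matroids \citep{chen2026b}, with at least one offline optimization per round. For $d=1$, a single logarithm is also achieved by a policy-gradient method \citep{liu2025}, and \citet{jin2026} obtain the exact asymptotic constant for Gaussian arms.

We build on several known ideas. Randomized exploration in epochs, which dilutes the corruption, and the geometric recursion for the estimation error come from \citet{gupta2019} and \citet{xu2021}. Epoch lengths that do not depend on the data were used by \citet{hu2025}. Our exploration routine is a square-root variant of the coordinate descent of \citet{agarwal2014}; see \citet{qin2026} for a log-barrier version for semi-bandits. We bound its cost by a self-bounding argument in the style of \citet{zimmert2019}. Rechecking discarded arms goes back to \citet{bubeck2012}, and retesting a shrinking set of coordinates is the principle of distilled sensing \citep{haupt2011}. The new ingredient is a robust test of all stored estimates that avoids a union bound over the arms.

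\section{Preliminary}\label{sec:pre}

There are $K\ge2$ arms. The family $\mc M$ consists of subsets of $[K]$ of size at most $d\le K$, and every arm lies in at least one of them. For a vector $a$ and a set $Z$, write $a(Z)=\sum_{i\in Z}a_i$. The reward vectors $R_t\in[0,1]^K$ are i.i.d.\ with mean $\mu$, and their coordinates may be dependent.

\paragraph{Adversarial Corruptions.} Round $t$ has three steps.
\begin{itemize}
\item The player fixes a distribution $p_t$ on $\mc M$, and the environment draws $R_t$.
\item The adversary, who knows the past, $p_t$ and $R_t$, chooses $\tilde R_t=R_t+c_t\in[0,1]^K$.
\item The player draws $Z_t\sim p_t$ and observes $\tilde R_{t,i}$ for $i\in Z_t$.
\end{itemize}
Corrupted values outside $[0,1]$ could be clipped, so the range restriction loses nothing. As in \citet{xu2021}, $C=\sum_{t\le T}\|c_t\|_{[d]}$, where $\|c\|_{[d]}$ is the sum of the $d$ largest values $|c_i|$. This quantity may be random.

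Let $\mu^*=\max_{Z\in\mc M}\mu(Z)$ and $\Delta(Z)=\mu^*-\mu(Z)$. The pseudo-regret is $Reg=\sum_{t\le T}\Delta(Z_t)$. We assume that some super-arm is suboptimal, so that $0<\gapmin\le d$. We fix a minimizer $a^*$ in \eqref{eq:H}, and set $H=0$ if $V$ is empty.

Suppose that $\mc M$ is the set of bases of a matroid and $Z^*$ is optimal. For each basis $Z$ there is a bijection $\pi:Z\setminus Z^*\to Z^*\setminus Z$ such that every $Z^*-\pi(i)+i$ is a basis \citep{brualdi1969}. Hence $\sum_{i\in Z}\Delta_i\le\Delta(Z)$. Every feasible $a$ in \eqref{eq:H} has $a_i\le\Delta_i$, so $H=\sum_{i\in V}1/\Delta_i$.

\paragraph{Exact Oracle.} We use the oracle of \citet{xu2021}. Given nonnegative weights, it returns a super-arm of maximum weight. Given also an arm $i$, it returns one of maximum weight among those containing $i$.

The first condition of Theorem~\ref{thm:lower} is unavoidable if the oracle is the only access to $\mc M$. A super-arm that was never returned can be deleted from $\mc M$ without invalidating any answer, so playing it may be infeasible.

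\section{Algorithms}\label{sec:alg}

S-CBAR (CBARBAR with screening) runs in epochs. Epoch $m$ is a set $E_m$ of $4N_m$ consecutive rounds, split into four periods of equal length. The parameters are
\[
\eps_m=d\,2^{-m},\qquad \lambda_m=2^{18}(m+\lceil\log_2K\rceil),\qquad W_m=\sqrt{\lambda_m},\qquad \eta=2^{-16},\qquad \eta_0=2^{-25}.
\]
We let $N_m$ be the smallest power of two that is at least $256\,dK\lambda_m/(\eta_0\eps_m)^2$, and put $B_m=N_m\eps_m$. We omit the index $m$ when the epoch is fixed.

Each epoch starts with an estimate $\hat\mu\in[0,1]^K$, which is not changed before the epoch ends. With $K+1$ oracle calls we find a maximizer $\hat Z$ of $\hat\mu(Z)$ and, for each arm $i$, a maximizer $Z_i$ among the super-arms containing $i$. The estimated gaps are
\[
g(Z)=\hat\mu(\hat Z)-\hat\mu(Z)+\eps,\qquad g_i=g(Z_i)=\min_{Z\ni i}g(Z).
\]

\subsection{Exploration Designs}\label{sec:design}

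CBARBAR estimates each arm to within a $1/d$ fraction of its gap through a separate super-arm, which is the source of its factor $d^2$. We control only the total error on each super-arm, and we share samples among arms.

A \emph{design} is a vector $n=(n_Z)_{Z\in\mc M}$ of nonnegative reals, stored by its support. Put $n_i=\sum_{Z\ni i}n_Z$. Given weights $w_i\in[0,W]$, the \emph{width} of arm $i$ is $b_i=w_i/\sqrt{n_i}$, with $b_i=0$ if $w_i=0$. Algorithm~\ref{alg:cover} enlarges a design until $b(Z)\le\beta g(Z)$ for all $Z$, where $\beta\in\{\eta,\eta_0\}$. Each \textsc{Fill} can be carried out by bisection in one variable.

\begin{algorithm2e}[!ht]
\caption{\textsc{Cover}$(\beta)$, acting on the current design and weights}\label{alg:cover}
\DontPrintSemicolon
\textsc{Fill}$(Z)$ means: if $b(Z)>\beta g(Z)$, raise $n_Z$ so that $\beta g(Z)/4\le b(Z)\le\beta g(Z)/2$\;
\textsc{Fill}$(\hat Z)$, and then \textsc{Fill}$(Z_i)$ for each $i$ with $w_i>0$\label{line:init}\;
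\While{\textup{true}}{
  $Z\gets\argmax_{Z'\in\mc M}\ \hat\mu(Z')+b(Z')/\beta$ \quad(one oracle call)\;
  \lIf{$b(Z)\le\beta g(Z)$}{\Return}
  \textsc{Fill}$(Z)$\label{line:loopfill}\;
}
\end{algorithm2e}

To \emph{play} a design, we choose each $Z$ with probability $n_Z/N$ and give the remaining probability to $\hat Z$. Lemma~\ref{lem:cover} shows that $\sum_Zn_Z\le N$. Let $x_{t,i}=\sum_{Z\ni i}p_t(Z)$. For an interval $I$ of rounds, define
\[
\tilde\mu_i(I)=\min\Big\{1,\ \frac1{|I|}\sum_{t\in I}\frac{\ind[i\in Z_t]\,\tilde R_{t,i}}{x_{t,i}}\Big\}.
\]
To \emph{measure} a set $S$ of arms, we start from the zero design, put weight $W$ on $S$ and weight $0$ elsewhere, and run \textsc{Cover}$(\eta_0)$. We then play the design for one period $I$ and output $\tilde\mu_i(I)$ for $i\in S$.

\subsection{Algorithm for CMAB-AC}\label{sec:scbar}

Measuring the suboptimal arms costs about $\lambda_mH$ regret, so doing it in every epoch would give $H\log^2T$. We instead \emph{freeze} the estimates of the arms in $F=\{i:g_i>2\eps\}$. In each epoch we \emph{screen} these estimates, which typically costs $O(H)$. We measure $F$ again only when necessary, and we call such an epoch a \emph{renewal}.

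The screening is Algorithm~\ref{alg:screen}. Let $\gamma=\min_{i\in F}g_i$, with $\gamma=\infty$ if $F$ is empty. Let $L\ge0$ be the largest integer with $8^L\le\min\{W/512,\gamma/\eps\}$, and let $\omega=W8^{-L}$. Then
\begin{equation}\label{eq:omega}
512\le\omega\le8\max\{512,W\eps/\gamma\}.
\end{equation}
Each arm $i\in F$ has a \emph{level} $k_i\in\{0,\dots,L\}$ and weight $w_i=\omega8^{k_i}$. The other arms have weight $0$. For each $k<L$, the first period is divided into $2^{k+2}$ equal \emph{level-$k$ blocks}. These partitions are nested, and the block lengths are integers because $N$ is a power of two with $N\ge2^{L+1}$. We write $b_i^I$ for the width of arm $i$ in the first round of a block $I$.

\begin{algorithm2e}[!ht]
\caption{\textsc{Screen}, occupying periods 1 and 2}\label{alg:screen}
\DontPrintSemicolon
$n\gets0$; $k_i\gets0$ for all $i\in F$; \textsc{Cover}$(\eta)$\;
\For{\textup{each round of period 1}}{
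  Play $n$\;
  \For{\textup{each $i\in F$ with $k_i<L$ for which a level-$k_i$ block $I$ has just ended}}{
    \lIf{$|\tilde\mu_i(I)-\hat\mu_i|>b_i+2^{-k_i}b_i^I$}{$k_i\gets k_i+1$ \quad(promotion)}
  }
  \lIf{\textup{some arm was promoted}}{\textsc{Cover}$(\eta)$}
}
$S\gets\{i\in F:k_i=L\}$. Play $n$ throughout period 2, and compute $\tilde\mu_i$ on this period for $i\in S$\;
Accept if $\sum_{i\in Z\cap S}|\tilde\mu_i-\hat\mu_i|\le2\eta g(Z)$ for all $Z\in\mc M$, and otherwise reject\label{line:accept}\;
\end{algorithm2e}

Line~\ref{line:accept} is decided by one oracle call, after adding $|\tilde\mu_i-\hat\mu_i|/(2\eta)$ to $\hat\mu_i$ for $i\in S$. We also impose a \emph{credit rule}. Let $s$ be the last renewal before the current epoch $m$. As soon as \textsc{Cover} has made $100K(m-s)$ oracle calls within the screenings of epochs $s+1,\dots,m$, all testing and updating stops. The current design is then played to the end of period 2, and the screening rejects.

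The \emph{cost} of the screening is $P_m=\sum_Zn_Zg(Z)$, evaluated at its final design. We set $P_m=0$ if there is no screening. Algorithm~\ref{alg:main} is the complete algorithm.

\begin{algorithm2e}[!ht]
\caption{algorithm for CMAB-AC (S-CBAR)}\label{alg:main}
\DontPrintSemicolon
$\hat\mu^1\gets0$ and $F_0\gets\emptyset$\;
\For{\textup{epochs} $m=1,2,\dots$}{
  Compute $\hat Z$, the $Z_i$ and $g$ from $\hat\mu^m$; $F_m\gets\{i:g_i>2\eps_m\}$\;
  \lIf{$m>1$ \textup{and} $F_m=F_{m-1}$}{run \textsc{Screen} with $F=F_m$}
  \lElse{play $\hat Z$ in periods 1 and 2}
  \If{\textup{there was no screening, or it rejected, or} $\sum_{j=s+1}^mP_j>B_s$\label{line:renew}}{
    In period 3, measure $F_m$ to obtain $\hat\mu_i^{m+1}$ for $i\in F_m$; $s\gets m$ \quad(renewal)\;
  }
  \lElse{play $\hat Z$ in period 3, and keep $\hat\mu_i^{m+1}\gets\hat\mu_i^m$ for $i\in F_m$}
  In period 4, measure $[K]\setminus F_m$ to obtain the other coordinates of $\hat\mu^{m+1}$\;
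}
\end{algorithm2e}

Three features of the screening matter. First, an arm fails at most one test per level. An arm outside $S$ therefore passes its tests for half of the period, and hiding an error requires corruption over a long time. Second, a promotion only enlarges the width of an arm. It triggers new pulls only if the widths on an entire super-arm become too large, so errors that are small in total are cheap to tolerate. Third, a rejection renews all frozen estimates. It is therefore enough to detect one badly estimated super-arm, and no union bound is needed.

\section{Analysis}\label{sec:analysis}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf1}

The lemmas of this subsection are proved in Appendix~\ref{app}. Let $M$ be the epoch containing round $T$, which is deterministic. We let the game continue without corruption until epoch $M$ ends. We charge round $t$ the regret $\sum_Zp_t(Z)\Delta(Z)$, which has the same expectation as $\Delta(Z_t)$. We write $\mc F_m$ for the entire history before epoch $m$, including the adversary's moves.

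Since $1\le\lambda_{m+1}/\lambda_m\le2$, the definitions give
\begin{equation}\label{eq:length}
4N_m\le N_{m+1}\le8N_m,\qquad 2B_m\le B_{m+1}\le4B_m,\qquad B_m=\Theta(\lambda_mdK/\eps_m),\qquad M=O(\log T).
\end{equation}
Let $m^*\ge2$ be the first epoch with $\eps_m\le\gapmin/16$, and let $\bar m=\min\{m^*,M\}$.

\begin{lemma}[cost of a design]\label{lem:cover}
Consider a design built from zero by calls to \textsc{Cover}$(\beta)$, where the weights may be raised between calls. Let $\mc G\subseteq\mc M$, and let $v,\xi,a$ be nonnegative vectors such that
\begin{itemize}
\item $v(Z)\le\beta g(Z)/8$ and $a(Z)\le g(Z)$ for all $Z\in\mc G$, and
\item $b_i\le v_i+\xi_i/\sqrt{n_i}$ for all $i$ whenever a member of $\mc G$ is being filled.
\end{itemize}
Then at all times
\[
\sum_{Z\in\mc G}n_Zg(Z)\le\frac{256}{\beta^2}\sum_{i:\xi_i>0}\frac{\xi_i^2}{a_i}.
\]
In particular, every design of epoch $m$ has $\sum_Zn_Zg(Z)\le B_m$ and $\sum_Zn_Z\le N_m$. An uninterrupted run of \textsc{Cover} makes at most $2K+1$ oracle calls and ends with $b(Z)\le\beta g(Z)$ for all $Z$.
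\end{lemma}

For an interval $I$, let $c_i(I)=\sum_{t\in I}|c_{t,i}|$. The part of the estimation error that corruption does not explain is
\[
\zeta_i(I)=\big(|\tilde\mu_i(I)-\mu_i|-c_i(I)/|I|\big)_+.
\]

\begin{lemma}[concentration]\label{lem:conc}
Let $I$ be a block or a period in which a design is played, and let $n_i>0$ be the count of arm $i$ in its first round. Conditionally on the history before $I$, with $\sigma=\sqrt{N/(|I|n_i)}$,
\[
\Pr\{\zeta_i(I)>y\sigma\}\le2e^{-y^2/4}\quad\text{for all }y>0,\qquad\text{and}\qquad\E[\zeta_i(I)]\le4\sigma.
\]
\end{lemma}

We treat the failure of a high-confidence estimate as additional corruption. Let $C_m=\sum_{t\in E_m}\|c_t\|_{[d]}$. Put $\tilde C_m=C_m+dN_m$ if some estimate computed on a period $I$ of epoch $m$ (period 2, 3 or 4) has $\zeta_i(I)>b_i$. Otherwise put $\tilde C_m=C_m$.

There are at most $2K$ such estimates, each with weight $W$, so the first case has probability at most $4Ke^{-\lambda_m/4}$. As $dN_m=O(K\lambda_m4^m)$, we have $\sum_{m\le M}\E[\tilde C_m]\le\E[C]+O(1)$. Moreover, whenever a set $S$ is estimated on such a period with parameter $\beta$,
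\begin{equation}\label{eq:measure}
\sum_{i\in Z\cap S}|\tilde\mu_i-\mu_i|\le\beta g(Z)+\tilde C_m/N_m\qquad\text{for all }Z\in\mc M.
\end{equation}

\begin{definition}\label{def:r}
Let $e_i^m=|\hat\mu_i^m-\mu_i|$. The \emph{error} $r_m$ is the smallest $r\ge\eps_m$ such that, for all $Z\in\mc M$,
\[
\max\{e^m(Z\cap F_{m-1}),\ e^m(Z\setminus F_{m-1})\}\le\tfrac1{16}\max\{\Delta(Z),r\}.
\]
Epoch $m$ is \emph{settled} if $m\ge m^*$ and $r_m=\eps_m$. It is \emph{good} if it is settled and $\tilde C_m\le\eta_0B_m$, and \emph{bad} otherwise. A good epoch $m$ is \emph{calibrated} if all of the epochs $s,\dots,m$ are good, where $s$ is the last renewal before $m$.
\end{definition}

\begin{lemma}[estimated gaps]\label{lem:gaps}
In epoch $m$, every $Z$ satisfies $g(Z)\le3\max\{\Delta(Z),r_m\}$ and $\Delta(Z)\le2g(Z)+r_m$, and the regret is at most $20N_mr_m$. If the epoch is settled, then $F_m=V$, the super-arms $\hat Z$ and $Z_i$ for $i\notin V$ are optimal, and
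\[
\tfrac34\Delta(Z)\le g(Z)\le\tfrac32\Delta(Z)\qquad\text{for every suboptimal }Z.
\]
\end{lemma}

The next lemma shows that the screening is reliable under arbitrary corruption.

\begin{lemma}[an accepted estimate is accurate]\label{lem:sound}
There is an event $\mc X_m$ with $\Pr\{\mc X_m\mid\mc F_m\}\le1/32$ such that, if the screening of epoch $m$ accepts and $\mc X_m$ does not occur, then
\[
e^m(Z\cap F_m)\le11\eta g(Z)+3\tilde C_m/N_m\qquad\text{for all }Z\in\mc M.
\]
\end{lemma}

\begin{lemma}[recursion for the error]\label{lem:rec}
We have
\[
r_{m+1}\le\max\{\eps_{m+1},\ r_m/32,\ 96\tilde C_m/N_m,\ r_m\ind[\mc X_m]\}.
\]
If epoch $m$ is good, then epoch $m+1$ is settled.
\end{lemma}

\begin{proposition}[cumulative error]\label{prop:bad}
We have
\[
\E\sum_{m\le M}N_mr_m=O(\E[C]+B_M)\qquad\text{and}\qquad\E\sum_{m\le M,\ m\text{ bad}}N_mr_m=O(\E[C]+B_{\bar m}).
\]
\end{proposition}

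Two more lemmas handle the good epochs.

\begin{lemma}[regret in a settled epoch]\label{lem:settled}
In a settled epoch $m$ we have $P_m=O(\lambda_mH)$, and the regret is
\[
O\Big(P_m+\lambda_mH\,\ind[m\text{ is a renewal}]+\frac{\lambda_mdK_0}{\gapmin}\,\ind[m<m^*+\log_2d]\Big).
\]
\end{lemma}

\begin{lemma}[screening accurate estimates is cheap]\label{lem:cheap}
There are random variables $Y_{m,i}\ge1$, determined by the end of epoch $m$, with $\E[\exp(Y_{m,i})\mid\mc F_m]\le3$ and the following properties. Put $Y_m=\sum_{i\in[K]}Y_{m,i}$. In a calibrated epoch $m$ the screening is run, and
\begin{enumerate}
\item[(a)] $P_m=O\big((1+\lambda_m4^{-(m-m^*)})\sum_{i\in V}Y_{m,i}^2/a_i^*\big)$;
\item[(b)] \textsc{Cover} makes at most $20Y_m$ oracle calls during the screening;
\item[(c)] the screening rejects only through the credit rule.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
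By the credit rule, the runs of \textsc{Cover} inside screenings make at most $100KM$ oracle calls in total. By Lemma~\ref{lem:cover}, all other steps make $O(K)$ calls per epoch. This proves the oracle bound.

By Lemma~\ref{lem:gaps} and Proposition~\ref{prop:bad}, the expected regret is $O(\E[C]+B_M)$. Here $B_M=O(\sqrt{dK\lambda_MN_M})$, and $N_M\le2T$ if $M\ge2$. If $M=1$, the regret is at most $dT\le d\sqrt{4N_1T}=O(\sqrt{dKT\lambda_1})$. The gap-free bound follows in both cases.

We now prove \eqref{eq:main}. The bad epochs contribute $O(\E[C]+B_{\bar m})$. If $m^*>M$, there are no good epochs, and this is within \eqref{eq:main}. So assume $m^*\le M$, and put
\[
\Sigma=\E[C]+B_{m^*}+HM,\qquad \mathsf P=\sum_{m\le M,\ m\text{ good}}P_m,\qquad \mathsf R=\sum_{m\le M,\ m\text{ good renewal}}\lambda_mH.
\]
By Lemma~\ref{lem:settled}, it remains mainly to show that $\E[\mathsf P]$ and $\E[\mathsf R]$ are $O(\Sigma)$. Since $H\le dK/\gapmin$, the relations \eqref{eq:length} give
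\begin{equation}\label{eq:lamH}
\lambda_mH=\lambda_sH+2^{18}(m-s)H=O\big(B_s+(m-s)H\big)\qquad\text{for }m\ge s\ge m^*.
\end{equation}

\paragraph{Upper bound for good epochs that are not calibrated.} Split the good epochs up to $M$ into maximal intervals, and consider one with first epoch $\tau$. Its uncalibrated epochs are $\tau,\dots,\tau'$, where $\tau'$ is its first renewal, or its last epoch if it has no renewal.

None of $\tau,\dots,\tau'-1$ is a renewal, so by Line~\ref{line:renew} of Algorithm~\ref{alg:main} their costs sum to at most $B_\tau$. By Lemma~\ref{lem:settled} and \eqref{eq:lamH}, epoch $\tau'$ contributes $O(B_\tau+(\tau'-\tau)H)$ to $\mathsf P+\mathsf R$. Epoch $\tau-1$ is bad, and $B_\tau\le4N_{\tau-1}r_{\tau-1}$. Summing over the intervals and using Proposition~\ref{prop:bad}, all uncalibrated good epochs contribute $O(\Sigma)$ to $\E[\mathsf P+\mathsf R]$.

\paragraph{Upper bound for calibrated screenings.} We have $\E[Y_{m,i}^2]\le2\E[\exp(Y_{m,i})]\le6$. By Lemma~\ref{lem:cheap}(a), the calibrated epochs contribute
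\[
O\Big(H\sum_{m=m^*}^M\big(1+\lambda_m4^{-(m-m^*)}\big)\Big)=O(HM+\lambda_{m^*}H)=O(\Sigma)
\]
to $\E[\mathsf P]$. Thus $\E[\mathsf P]=O(\Sigma)$.

\paragraph{Upper bound for calibrated renewals.} Let $m$ be a calibrated renewal, and let $s$ be the preceding renewal. Then $s$ is a good renewal, and $s+1,\dots,m$ are calibrated. By Lemma~\ref{lem:cheap}(c), there are two possible causes.

\paragraph{Case 1: $\sum_{j=s+1}^mP_j>B_s$.} By \eqref{eq:lamH}, $\lambda_mH=O(\sum_{j=s+1}^mP_j+(m-s)H)$. The intervals $(s,m]$ are disjoint, so these renewals contribute $O(\mathsf P+HM)$ to $\mathsf R$.

\paragraph{Case 2: the credit rule.} Put $\ell=m-s$. By Lemma~\ref{lem:cheap}(b), $\sum_{j=s+1}^{s+\ell}Y_j/K\ge5\ell$. By convexity, $\E[\exp(Y_j/K)\mid\mc F_j]\le3$. For fixed $s$ and $\ell$, Markov's inequality therefore gives
\[
\Pr\Big\{\sum_{j=s+1}^{s+\ell}Y_j/K\ge5\ell\ \Big|\ \mc F_{s+1}\Big\}\le(3e^{-5})^\ell\le40^{-\ell}.
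\]
Whether $s$ is a good renewal is determined by $\mc F_{s+1}$, and $\lambda_{s+\ell}\le(1+\ell)\lambda_s$. Hence these renewals contribute at most
\[
\E\sum_{s\le M,\ s\text{ good renewal}}\lambda_sH\sum_{\ell\ge1}(1+\ell)40^{-\ell}\le\tfrac12\E[\mathsf R]
\]
to $\E[\mathsf R]$.

\medskip
Altogether $\E[\mathsf R]\le O(\Sigma)+\frac12\E[\mathsf R]$. Since $\mathsf R$ is bounded, $\E[\mathsf R]=O(\Sigma)$. The last term of Lemma~\ref{lem:settled} occurs in at most $\lceil\log_2d\rceil$ epochs, and $\lambda_m\le2\lambda_{m^*}$ in each of them. The expected regret is therefore
\[
O\Big(\E[C]+HM+\frac{\lambda_{\bar m}\,d\,(K+K_0\log d)}{\gapmin}\Big).
\]
This is \eqref{eq:main}, because $M=O(\log T)$ and $m^*\le\log_2(d/\gapmin)+5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf2}

In the hard instance, every arm of one group must be explored together with the best arm of a second group. The adversary changes that best arm in each phase.

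\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h=K/2$ and $\mc M=\{\{i,h+j\}:i,j\in[h]\}$. Fix any deterministic exact oracle. Let $J\ge1$ be the minimum in the theorem. For $p=1,\dots,J$, put $\delta_p=Q^{-2p}$ and let phase $p$ have $\ell_p=hQ/\delta_p^2$ rounds. Phase $p$ ends by time $2\ell_p$, and $2\ell_J=KQ^{4J+1}\le T$.

Let $\mu^p$ give mean $1/2+\delta_p$ to arm $1$, mean $1/2+Q\delta_p$ to arm $h+p$, and mean $1/2$ to all other arms. For $2\le i\le h$, let $\mu^{p,i}$ be $\mu^p$ with arm $i$ raised to $1/2+2\delta_p$. The unique optimal super-arms are $\{1,h+p\}$ and $\{i,h+p\}$ respectively, and $\gapmin=\delta_p$ in both cases.

In environment $\mc E_p$, the true rewards are independent Bernoulli variables with mean $\mu^p$. During each phase $q<p$, the adversary flips rewards at random so that they have the product Bernoulli law with mean $\mu^q$. From phase $p$ on it does nothing. Environment $\mc E_{p,i}$ is defined in the same way, with true mean $\mu^{p,i}$.

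\paragraph{Upper bound for the regret.} With an optimal coupling in each coordinate, the expected corruption in a round of phase $q<p$ is at most the $\ell_1$ distance between the two mean vectors. This distance is at most $2Q\delta_q$. In all of these environments, therefore,
\[
\E[C]\le\sum_{q<p}2Q\delta_q\ell_q=2h\sum_{q<p}Q^{2q+2}\le4h/\delta_p.
\]
Apply the hypothesis at the end of phase $p$. The expected regret in that phase is at most
\begin{equation}\label{eq:lbreg}
A(6+2\sqrt Q)\,h/\delta_p\le3A\sqrt Q\,h/\delta_p\le\ell_p\delta_p/100.
\end{equation}

\paragraph{Lower bound for the number of super-arms played.} Let $G_{p,i}$ be the event that $\{i,h+p\}$ is played in phase $p$. In $\mc E_{p,i}$, the complement of $G_{p,i}$ forces regret at least $\ell_p\delta_p$. By \eqref{eq:lbreg}, it has probability at most $1/100$ there.

Let $T_i$ count the rounds of phase $p$ in which arm $i$ is played with a partner other than $h+p$. In $\mc E_p$ each such round has regret at least $Q\delta_p$, so \eqref{eq:lbreg} gives
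\[
\sum_{i=2}^h\E_{\mc E_p}[T_i]\le\frac{h}{100\,\delta_p^2}.
\]
Stop the algorithm when it first selects $\{i,h+p\}$ in phase $p$, before it sees the feedback, or else at the end of that phase. The stopped history determines $G_{p,i}$. Under $\mc E_p$ and $\mc E_{p,i}$, its observations differ in law only in rounds counted by $T_i$. By the chain rule, the relative entropy between the two laws is at most
\[
\E_{\mc E_p}[T_i]\cdot\mathrm{kl}\big(\tfrac12,\tfrac12+2\delta_p\big)=-\tfrac12\ln(1-16\delta_p^2)\,\E_{\mc E_p}[T_i]\le16\delta_p^2\,\E_{\mc E_p}[T_i].
\]
Pinsker's inequality, the Cauchy--Schwarz inequality and $h\le2(h-1)$ now give
\[
\sum_{i=2}^h\Pr\nolimits_{\mc E_p}\{G_{p,i}^c\}\le\frac{h-1}{100}+\sqrt{(h-1)\frac{8h}{100}}\le\frac{h-1}{2}.
\]
The observations in $\mc E_J$ and $\mc E_p$ have the same law through phase $p$. The super-arms $\{i,h+p\}$ are distinct for distinct pairs $(i,p)$. So in $\mc E_J$ the algorithm plays at least $J(h-1)/2$ distinct super-arms in expectation. Each of them was returned by a different oracle call.
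\end{proof}

\section{Conclusion}

We gave a combinatorial algorithm for CMAB-AC that has the optimal gap-dependent regret and makes $O(K\log T)$ oracle calls. We also showed that this number is optimal up to a factor $O(\log\log T)$ in the worst case. It remains open whether that factor can be closed, and whether the term $K_0\log d$ for multiple optima can be removed. A version of the screening with practical constants would also be of interest.

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Missing Proofs for Subsection~\ref{sec:pf1}}\label{app}

\subsection{Proof of Lemma~\ref{lem:cover}}
\begin{proof}
View each \textsc{Fill} as a continuous increase of $n_Z$, during which $b(Z)\ge\beta g(Z)/4$. Put
\[
n_i^{\mc G}=\sum_{Z\in\mc G,\ Z\ni i}n_Z\le n_i,\qquad P=\sum_{Z\in\mc G}n_Zg(Z).
\]
While some $Z\in\mc G$ is being filled,
\[
\frac{\beta g(Z)}8\le b(Z)-v(Z)\le\sum_{i\in Z}\frac{\xi_i}{\sqrt{n_i^{\mc G}}}.
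\]
Integrate over all these increases and apply the Cauchy--Schwarz inequality:
\[
\beta P\le16\sum_i\xi_i\sqrt{n_i^{\mc G}}\le16\Big(\sum_{i:\xi_i>0}\frac{\xi_i^2}{a_i}\Big)^{1/2}\Big(\sum_ia_in_i^{\mc G}\Big)^{1/2}.
\]
Since $\sum_ia_in_i^{\mc G}=\sum_{Z\in\mc G}n_Za(Z)\le P$, the first claim follows. The argument is deterministic, so $v$, $\xi$ and $a$ may be chosen with hindsight.

Now take $\mc G=\mc M$, $v=0$, $\xi_i=W$ and $a_i=\eps/d$. This gives $\sum_Zn_Zg(Z)\le256\,dK\lambda/(\eta_0^2\eps)\le N\eps$. As $g\ge\eps$, also $\sum_Zn_Z\le N$.

After Line~\ref{line:init} of Algorithm~\ref{alg:cover}, we have $b_i\le\beta g_i$ for all $i$. So $\Phi=\sum_ib_i/(\beta g_i)$ is at most $K$. A \textsc{Fill} in Line~\ref{line:loopfill} lowers $b(Z)$ by at least $\beta g(Z)/2$. No width increases, and $g_i\le g(Z)$ for $i\in Z$, so $\Phi$ drops by at least $1/2$. There are thus at most $2K$ such steps and $2K+1$ oracle calls. Each call maximizes $b(Z)-\beta g(Z)$, so the last one certifies all the constraints.
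\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}
\begin{proof}
The design only grows during $I$, so $x_{t,i}\ge x:=n_i/N$ throughout. Define
\[
D_t=\Big(\frac{\ind[i\in Z_t]}{x_{t,i}}-1\Big)\tilde R_{t,i}+(R_{t,i}-\mu_i).
\]
The first summand has mean zero given the past, $R_t$ and $\tilde R_t$. The second has mean zero given the past. Hence $(D_t)$ is a martingale difference sequence with $|D_t|\le2/x$. The two summands are conditionally uncorrelated, so the conditional variance of $D_t$ is at most $(1/x_{t,i}-1)+1/4\le1/x$.

The estimator before truncation equals $\mu_i+|I|^{-1}\sum_{t\in I}(D_t+c_{t,i})$, and truncation only moves it closer to $\mu_i$. Thus $\zeta_i(I)\le\min\{1,|\sum_{t\in I}D_t|/|I|\}$.

Freedman's inequality \citep{freedman1975} states that martingale differences bounded by $\rho$, with total conditional variance at most $\nu$, satisfy $\Pr\{|\sum_tD_t|\ge z\}\le2\exp(-z^2/(2\nu+2\rho z/3))$. For $0<u\le1$, this gives
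\[
\Pr\{\zeta_i(I)>u\}\le2\exp\Big(-\frac{|I|xu^2}{2+4u/3}\Big)\le2\exp\Big(-\frac{u^2}{4\sigma^2}\Big).
\]
For $u>1$ the probability is zero. Integrating the tail gives $\E[\zeta_i(I)]\le2\sqrt\pi\,\sigma\le4\sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gaps}}
\begin{proof}
Write $r=r_m$ and $D(Z)=\max\{\Delta(Z),r\}$. By Definition~\ref{def:r}, $e^m(Z)\le D(Z)/8$. An optimal super-arm then has estimated value at least $\mu^*-r/8$. Every $Z$ has $\hat\mu(Z)\le\mu^*-\Delta(Z)+D(Z)/8\le\mu^*+r/8$. So $|\hat\mu(\hat Z)-\mu^*|\le r/8$, and
\begin{equation}\label{eq:gapcomp}
|g(Z)-\eps-\Delta(Z)|\le D(Z)/4.
\end{equation}
Since $\eps\le r$, this gives $g(Z)\le3D(Z)$. It also gives $\Delta(Z)\le\max\{\frac43g(Z),r\}\le2g(Z)+r$.

The design only grows within a period. In terms of its final value, the regret of the period is at most
\[
\sum_Zn_Z(2g(Z)+r)+N\cdot(2\eps+r)\le2B_m+Nr+N(2\eps+r).
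\]
The term $r$ is in fact paid only once per round, because the probabilities sum to one. The regret of the period is therefore at most $2B_m+2N\eps+Nr\le5Nr$, and that of the epoch is at most $20Nr$.

In a settled epoch, $r=\eps\le\gapmin/16$. By \eqref{eq:gapcomp}, every optimal $Z$ has $g(Z)\le\frac54\eps$, and every suboptimal $Z$ has
\[
12\eps\le\tfrac34\Delta(Z)\le g(Z)\le\tfrac32\Delta(Z).
\]
The remaining claims follow.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sound}}
\begin{proof}
If there is no screening, let $\mc X_m$ be empty. Otherwise, let $Z$ maximize $e(Z\cap F)-11\eta g(Z)$. This super-arm is determined by $\mc F_m$, and it suffices to prove the inequality for it. Put $u=\eta g(Z)$. Until the credit rule intervenes, $b(Z)\le u$ in every round.

Call a pair $(i,I)$ \emph{active} if $i\in Z\cap F$, $I$ is a level-$k$ block, arm $i$ has level $k$ in the first round of $I$, and the credit rule has not intervened before that round. This is determined by the history before $I$. Write $k(I)$ for the level of $I$. For each block, the widths $b_i^I$ of its active pairs sum to at most $u$. The blocks of each level have total length $N$. Hence
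\begin{equation}\label{eq:active}
\sum_{(i,I)\text{ active}}2^{-k(I)}|I|\,b_i^I\le\sum_{k\ge0}2^{-k}Nu=2Nu.
\end{equation}
For an active pair of level $k$, Lemma~\ref{lem:conc} and $\omega\ge512$ bound the conditional expectation of $\zeta_i(I)$ by
\[
4\sqrt{\frac{2^{k+2}}{n_i}}=\frac{8\cdot2^{k/2}}{\omega8^k}\,b_i^I\le\frac{2^{-k}b_i^I}{64}.
\]
So $\Xi=\sum_{(i,I)\text{ active}}|I|\,\zeta_i(I)$ satisfies $\E[\Xi\mid\mc F_m]\le Nu/32$. Let $\mc X_m=\{\Xi>Nu\}$. By Markov's inequality, its conditional probability is at most $1/32$.

Suppose that the screening accepts and $\Xi\le Nu$. Consider an arm $i\in(Z\cap F)\setminus S$. Its tested blocks partition period 1. It is promoted at most once from each level, so the blocks on which it is promoted have total length at most $\sum_{k\ge0}N2^{-k-2}=N/2$. On every other tested block $I$,
\[
e_i\le b_i^{\mathrm{end}}+2^{-k(I)}b_i^I+\zeta_i(I)+c_i(I)/|I|,
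\]
where $b_i^{\mathrm{end}}$ is the width at the time of the test. The weight of $i$ is constant on $I$, so $b_i^{\mathrm{end}}$ is at most its width in any round of $I$.

Multiply by $|I|$, and sum over these blocks and arms. The first terms sum to at most $Nu$, because $b(Z)\le u$ in each round. Using \eqref{eq:active} for the second terms,
\[
\frac N2\,e\big((Z\cap F)\setminus S\big)\le Nu+2Nu+\Xi+C_m\le4Nu+C_m.
\]
For the arms in $S$, Line~\ref{line:accept} of Algorithm~\ref{alg:screen} and \eqref{eq:measure} give $e(Z\cap S)\le3u+\tilde C_m/N$. Adding the two bounds yields $e(Z\cap F)\le11u+3\tilde C_m/N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rec}}
\begin{proof}
We bound $e^{m+1}$ separately on the two parts $F_m$ and $[K]\setminus F_m$. Suppose that a part is measured in epoch $m$, or that it is kept and $\mc X_m$ does not occur. By \eqref{eq:measure} or Lemma~\ref{lem:sound}, its error on any $Z$ is at most
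\[
11\eta g(Z)+\frac{3\tilde C_m}{N_m}\le2^{-10}\max\{\Delta(Z),r_m\}+\frac{3\tilde C_m}{N_m}\le\frac1{16}\max\Big\{\Delta(Z),\frac{r_m}{32},\frac{96\tilde C_m}{N_m}\Big\}.
\]
The first step uses Lemma~\ref{lem:gaps}. If the part $F_m$ is kept, then $F_m=F_{m-1}$. Its error is therefore at most $\frac1{16}\max\{\Delta(Z),r_m\}$ even on $\mc X_m$. This proves the recursion.

Now let epoch $m$ be good. A measured part has error at most
\[
\eta_0g(Z)+\eta_0\eps_m\le2\eta_0g(Z)\le\tfrac1{16}\max\{\Delta(Z),\eps_{m+1}\}.
\]
If $F_m$ is kept, then $F_{m-1}=F_m=V$. Every $Z$ meeting $V$ has $\Delta(Z)\ge\gapmin>r_m$, so the error of this part is at most $\Delta(Z)/16$. Hence $r_{m+1}=\eps_{m+1}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bad}}
\begin{proof}
We have $r_1\le16d$, so $N_1r_1\le32B_1$. The error $r_m$ is determined by $\mc F_m$. Lemma~\ref{lem:rec}, the bound on $\Pr\{\mc X_m\mid\mc F_m\}$ and $N_{m+1}\le8N_m$ give
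\[
\E[N_{m+1}r_{m+1}]\le B_{m+1}+\tfrac12\E[N_mr_m]+768\,\E[\tilde C_m].
\]
Summing over $m$ and using the geometric growth of $B_m$ proves the first bound.

For the second, let $U_m=N_mr_m\ind[m\text{ is not settled}]$. Suppose that epoch $m+1$ is not settled. If $m+1\ge m^*$, then $r_{m+1}>\eps_{m+1}$, so the first entry of the maximum in Lemma~\ref{lem:rec} can be dropped. If epoch $m$ is settled, it cannot be good, so $N_mr_m=B_m<\tilde C_m/\eta_0$. Therefore
\[
\E[U_{m+1}]\le B_{m+1}\ind[m+1<m^*]+\tfrac12\E[U_m]+O(\E[\tilde C_m]).
\]
It follows that $\sum_{m\le M}\E[U_m]=O(\E[C]+B_{\bar m})$. Finally, a bad epoch that is settled has $N_mr_m<\tilde C_m/\eta_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:settled}}
\begin{proof}
By Lemma~\ref{lem:gaps}, $F_m=V$, playing $\hat Z$ has no regret, and $\Delta(Z)\le\frac43g(Z)$ for all $Z$. Periods 1 and 2 therefore have regret at most $\frac83P_m$.

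Apply Lemma~\ref{lem:cover} with $\mc G=\mc M$ and $v=0$, taking $\xi_i=W$ and $a_i=\frac34a_i^*$ on $V$, and $\xi_i=a_i=0$ elsewhere. It shows that the screening design and the design of period 3 both have $\sum_Zn_Zg(Z)=O(\lambda_mH)$.

Period 4 measures $[K]\setminus V$. After the initial \textsc{Fill}$(\hat Z)$, we have $b(\hat Z)\le\eta_0\eps$. Let $v_i$ be the width at that moment for $i\in\hat Z$, and let $v_i=0$ otherwise. Let $\mc G$ be the set of suboptimal super-arms. For $Z\in\mc G$ we have $g(Z)\ge12\eps$, so $v(Z)\le\eta_0g(Z)/8$. Put $\xi_i=W$ on the arms outside $V\cup\hat Z$, of which there are at most $K_0$, and put $\xi_i=0$ elsewhere. With $a_i=3\gapmin/(4d)$, Lemma~\ref{lem:cover} bounds the regret of this period by $O(\lambda_mdK_0/\gapmin)$.

Line~\ref{line:init} of Algorithm~\ref{alg:cover} fills only optimal super-arms in this period, and it leaves $b_i\le2\eta_0\eps$ for all $i$. Afterwards only super-arms with $g(Z)<2d\eps$ can be filled. If $m\ge m^*+\log_2d$, then $2d\eps\le\gapmin/8$, so all of these are optimal. In that case period 4 has no regret.
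\end{proof}

\subsection{Proof of Lemma~\ref{lem:cheap}}
\begin{proof}
Call the test of arm $i$ on a level-$k$ block $I$ \emph{noisy} if $\zeta_i(I)>2^{-k}b_i^I$. Put $Y_{m,i}=8^{k+1}$, where $k$ is the highest level at which $i$ has a noisy test in epoch $m$. If it has none, put $Y_{m,i}=1$. Below we write $Y_i=Y_{m,i}$ and $Y=Y_m$.

\paragraph{Moment bound.} In Lemma~\ref{lem:conc}, the threshold $2^{-k}b_i^I$ corresponds to $y=\omega4^k2^{-k/2-1}$. A given level-$k$ test is therefore noisy with conditional probability at most $2\exp(-\omega^28^k/16)$. There are $2^{k+2}$ blocks of level $k$, and $\omega\ge512$. So in every epoch
\[
\E[\exp(Y_i)\mid\mc F_m]\le\exp(1)+\sum_{k\ge0}2^{k+3}\exp\big(8^{k+1}-2^{14}8^k\big)\le3.
\]

From now on let $m$ be calibrated, with last renewal $s$. Then $F_m=F_{m-1}=V$, so the screening is run. The estimates on $V$ are those measured in the good epoch $s$. Write $g^s$ for the estimated gaps of that epoch. For every $Z$ meeting $V$, \eqref{eq:measure} and Lemma~\ref{lem:gaps} give
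\begin{equation}\label{eq:calib}
e^m(Z\cap V)\le2\eta_0g^s(Z)\le3\eta_0\Delta(Z)\le4\eta_0g(Z).
\end{equation}

\paragraph{Proof of (c).} By \eqref{eq:measure} and \eqref{eq:calib}, the sum in Line~\ref{line:accept} of Algorithm~\ref{alg:screen} is at most $\eta g(Z)+\eta_0\eps+4\eta_0g(Z)\le2\eta g(Z)$.

\paragraph{Proof of (a).} For $i\in V$, put
\[
v_i=8\big(e_i+2^{L+1}c_i(E_m)/N\big),\qquad\xi_i=\omega Y_i,
\]
and put $v_i=\xi_i=0$ elsewhere. If $Z$ meets $V$, then $2^L\eps\le\gamma\le g(Z)$. Since $C_m\le\eta_0N\eps$, inequality \eqref{eq:calib} yields
\begin{equation}\label{eq:vsmall}
v(Z)\le8(4\eta_0+2\eta_0)g(Z)\le\eta g(Z)/8.
\end{equation}
Suppose that arm $i$ is promoted by a test on a block $I$ that is not noisy. Just before the promotion,
\[
b_i+2^{-k_i}b_i^I<|\tilde\mu_i(I)-\hat\mu_i|\le e_i+2^{-k_i}b_i^I+c_i(I)/|I|.
\]
As $|I|\ge N2^{-L-1}$, this gives $b_i<v_i/8$. After the promotion $b_i<v_i$, and this stays true until the next promotion of $i$. If instead $i$ has not been promoted, or its latest promotion came from a noisy test, then $w_i\le\xi_i$. So at all times
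\begin{equation}\label{eq:bvx}
b_i\le v_i+\xi_i/\sqrt{n_i}.
\end{equation}
By \eqref{eq:vsmall} and \eqref{eq:bvx}, Lemma~\ref{lem:cover} applies with $\mc G=\mc M$ and $a_i=\frac34a_i^*$ on $V$. It gives $P_m=O(\omega^2\sum_{i\in V}Y_i^2/a_i^*)$. Finally, $\gamma\ge\frac34\gapmin$ and \eqref{eq:omega} imply $\omega^2=O(1+\lambda_m4^{-(m-m^*)})$.

\paragraph{Proof of (b).} Every oracle call of \textsc{Cover} is either followed by a \textsc{Fill} in Line~\ref{line:loopfill} of Algorithm~\ref{alg:cover}, or is the last call of its run. We count the two kinds separately. Note that $Y\ge K\ge d$.

For the first kind, use the potential $\Phi=\sum_{i\in V}(b_i-v_i)_+/(\eta g_i)$. It is at most $K$ after Line~\ref{line:init} of the first run, and no \textsc{Fill} increases it. By \eqref{eq:vsmall}, a \textsc{Fill} in Line~\ref{line:loopfill} lowers it by at least $1/2-1/8>1/4$.

A promotion by a test that is not noisy leaves the term of that arm at zero. A promotion by a noisy test raises $\Phi$ by at most $8$, because $b_i\le\eta g_i$ just before it. Arm $i$ has at most $\log_8Y_i\le Y_i/8$ such promotions. So there are at most $4(K+Y)\le8Y$ calls of the first kind.

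If there is no promotion, \textsc{Cover} runs once. Otherwise, let $k$ be the highest level from which an arm is promoted, and let $i$ be such an arm. Apply Lemma~\ref{lem:cover} with $\mc G=\{Z:i\in Z\}$, the same $v$ and $\xi$, and $a_j=g_i/d$ for all $j$. At all times,
\[
n_ig_i\le\sum_{Z\ni i}n_Zg(Z)\le\frac{256\,d\,\omega^2Y^2}{\eta^2g_i}.
\]
Just before the promotion of $i$ from level $k$, we therefore have
\[
\omega8^k=b_i\sqrt{n_i}\le\eta g_i\sqrt{n_i}\le16\sqrt d\,\omega Y.
\]
Hence $8^k\le16Y^{3/2}$ and $2^{k+2}\le11Y$. All promotions occur at the ends of level-$k$ blocks, so \textsc{Cover} runs at most $1+2^{k+2}\le12Y$ times. The total number of calls is at most $20Y$.
\end{proof}

\end{document}
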